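# KL-Optimal Structured Gaussians from Square-Root Matvecs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal L$ be a known $q$-dimensional space of symmetric matrices, and let $A\succ0$ be available only through products $Ax$. Recent work finds a near-best Frobenius approximation from any linear family with $\widetilde O(\sqrt{q/\epsilon})$ products. The resulting bound on Gaussian Kullback–Leibler error is not relative to the best KL error, and it applies only when the Frobenius residual is below the smallest eigenvalue.

We remove both restrictions for the loss
$$f(B)=\operatorname{tr}(AB)-\log\det(AB)-n,$$
which governs covariance selection, variational Gaussian approximation, and Kaporin preconditioning. A polynomial-time algorithm returns $\widehat B\in\mathcal L$ with $f(\widehat B)\le(1+\epsilon)\min_{\mathcal L}f$ after $\widetilde O(\sqrt q/\epsilon)$ products. The optimum may be zero or arbitrarily large. The condition number of $A$ enters the query count only through its double logarithm. The same budget estimates $\operatorname{tr}(AB)$ to relative error $\epsilon$ for all positive semidefinite $B\in\mathcal L$ simultaneously. Both tasks require $\Omega(\sqrt q/\epsilon)$ adaptive products, so KL approximation is strictly harder than Frobenius approximation. The proof rests on a geometric fact: at the centroid of any convex body of positive semidefinite matrices, the partial trace of the covariance has logarithmic norm.

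## 1 Introduction

A structured approximation of an implicit covariance or Hessian is often used as a Gaussian model or a preconditioner. Both uses depend on relative accuracy in directions of small variance or curvature. The Frobenius norm barely registers those directions.

Let $\mathcal L$ be a $q$-dimensional space of symmetric $n\times n$ matrices that contains a positive definite matrix. Write $\mathcal L_+$ and $\mathcal L_{++}$ for its positive semidefinite and positive definite elements. The loss $f$ has two readings:
$$\tfrac12 f(B)=\mathrm{KL}\big(N(0,A)\,\|\,N(0,B^{-1})\big)=\mathrm{KL}\big(N(0,B)\,\|\,N(0,A^{-1})\big).$$
From products with $A$, we seek $\widehat B\in\mathcal L_{++}$ with
$$f(\widehat B)\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{B\in\mathcal L_{++}}f(B).\tag{1}$$
We do not assume that the family fits well.

Amsel et al. (2026a) showed that about $\sqrt q$ products suffice for constant-factor Frobenius approximation with an additive term. Dewasurendra (2026) obtained pure relative Frobenius error at the nearly optimal rate $\widetilde O(\sqrt{q/\epsilon})$, by splitting the spectrum of a partial trace. Corollary 6 of that paper bounds a KL divergence in terms of the Frobenius optimum divided by the smallest eigenvalue, provided this ratio is below one. In that regime the model already matches every direction of the target within a bounded factor. Problem (1) also includes models with constant misfit per coordinate, where $\mathrm{OPT}$ grows with $n$.

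**Contributions.**

- We solve (1) for every linear family with $\widetilde O(\sqrt q/\epsilon)$ products and polynomial time.
- We estimate the trace functional to relative error on all of $\mathcal L_+$ at the same cost. For $q=1$ this is the rate of Hutch++ (Meyer et al., 2021).
- We prove an adaptive $\Omega(\sqrt q/\epsilon)$ lower bound for both problems.
- We show that the oracle must match the loss. With products by $A^{-1}$ instead, (1) needs $\Omega(\sqrt n)$ queries even for $q=1$.

Table 1: Guarantees for general linear families, up to logarithmic factors.

| Result | Loss | Queries | Guarantee |
|---|---|---|---|
| Amsel et al. | Frobenius | $\sqrt{q\log(1/\alpha)}/\epsilon^2$ | factor $3+\epsilon$, plus $\alpha\lVert A\rVert_F$ |
| Dewasurendra, Theorem 2 | Frobenius | $\sqrt{q/\epsilon}$ | factor $1+\epsilon$ |
| Dewasurendra, Corollary 6 | KL | $\sqrt{q/\epsilon}$ | non-relative, small residual only |
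| Theorem 2 below | KL | $\sqrt q/\epsilon$ | factor $1+\epsilon$ |

**Why positivity matters.** The KL loss has no single Euclidean geometry, and competing solutions can differ by large factors. Positivity compensates in two ways. It forces most of the volume of a candidate set to lie below a small multiple of its centroid. It also permits a decomposition of the residual into squares, under which about $k$ products have the fluctuations of $k^2$ scalar samples.

## 2 Why a Frobenius Fit Is Not Enough

Take $\mathcal L=\operatorname{span}(I)$ and $A=\operatorname{diag}(1/t,1)$ with $t$ large. The Frobenius projection of $A^{-1}$ is $\frac{t+1}2I$, whose loss is of order $t$. Yet $\mathrm{OPT}\le f(I)\le\log t$. Even an exact Frobenius fit can therefore be arbitrarily far from optimal.

The earlier KL bound uses products with the matrix that $B$ approximates, which is $A^{-1}$ in our notation. No change of estimator gives (1) cheaply from that oracle.

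**Proposition 1 (Inverse-oracle obstruction).** *Let $\mathcal L=\operatorname{span}(I)$ and let $\epsilon$ be a sufficiently small constant. For infinitely many $n$, achieving (1) with probability $2/3$ requires $\Omega(\sqrt n)$ products with $A^{-1}$, even when the condition number is polynomial in $n$.*

The proof is in Appendix B. From now on, queries are products with $A$.

## 3 Problem and Algorithm

Let $n\ge2$ and $0<\epsilon\le1/2$. After scaling, assume $\Lambda^{-1}I\preceq A\preceq I$ for a known $\Lambda\ge4$. Put
$$\ell(B)=\operatorname{tr}(AB),\qquad L=\log\big(n\log(\Lambda)/\epsilon\big).$$
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

**Theorem 2 (Pure relative KL).** *A randomized adaptive algorithm uses $O(L^5\sqrt q/\epsilon)$ products and returns $\widehat B\in\mathcal L_{++}$ satisfying (1) with probability at least $0.9$.*

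**Theorem 3 (Relative traces on the cone).** *With $O(L^5\sqrt q/\epsilon)$ products one can compute a linear functional $u$ such that, with probability at least $0.99$,*
$$\ell(B)\le u(B)\le(1+\epsilon)\ell(B)\quad\text{for every }B\in\mathcal L_+.\tag{2}$$

If the budget exceeds $n$, we read $A$ entirely. We may thus assume that every sketch has at most $n$ columns.

*Normalizing at* $\Gamma\succ0$ means replacing each $B$ by $\Gamma^{-1/2}B\Gamma^{-1/2}$ and $A$ by $\Gamma^{1/2}A\Gamma^{1/2}$. This preserves $\ell$, $f$, and query counts. The *center* of a functional $u$ that is positive on $\mathcal L_+\setminus\{0\}$ is the minimizer of $u(B)-\log\det B$. After normalizing at the center, stationarity gives $u=\operatorname{tr}$ on $\mathcal L$.

Set $\phi(x)=x-1-\log x$ and $h(x)=\min\{|x|,x^2\}$. Let $H(X)$ be the sum of $h$ over the singular values of $X$. We use four facts:
$$H(X-I)\le4\operatorname{tr}\phi(X)\quad(X\succ0),\qquad H(X+Y)\le8H(X)+8H(Y),\tag{3}$$
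$$\|X\|_F^2\le\max\{1,\|X\|\}H(X),\qquad \|XY\|_*\le H(X)\|Y\|+\sqrt{H(X)}\,\|Y\|_F.\tag{4}$$
The first inequality on each line is scalar. The second in (3) follows from Weyl's inequality. For the second in (4), split the singular values of $X$ at one.

A *body* is a compact convex set with nonempty interior in $\mathcal L$. Let $M=c\log(2q)\log(2n)$, with $c$ a sufficiently large constant. Our main primitive is the following.

**Proposition 4 (Uniform sketch).** *Let $\mathcal K\subseteq\mathcal L_+$ be a known body containing $I$, and let $D>0$ be known. Suppose every $B\in\mathcal K$ satisfies*
$$H(B-I)\le D,\qquad H(B^{1/2}AB^{1/2}-I)\le D,\qquad|\langle A-I,B-I\rangle|\le D.\tag{5}$$
*For $\eta,\delta\in(0,1/2)$ there is $k=O(\sqrt{qM}\log(2q)/(\eta\delta))$ such that $O(k\log k)$ products yield a linear functional $\widetilde\ell$ with*
$$\sup_{B,B'\in\mathcal K}|(\widetilde\ell-\ell)(B-B')|\le\eta D$$
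*with probability at least $1-\delta$. The query bound holds even when (5) fails.*

The algorithm has four stages.

1. Starting from $u=\operatorname{tr}$, repeatedly take a square root of the distortion between $u$ and $\ell$, until it is $O(n^2)$.
2. Apply Proposition 4 until (2) holds.
3. Apply it on KL balls of radii $n,n/2,n/4,\ldots$, stopping at radius of order $\epsilon$.
4. Solve one sketched least-squares problem to cover very small $\mathrm{OPT}$, then select among all candidates.

**Computation model.** The input is a basis of $\mathcal L$ and one positive definite member. In real arithmetic, the running time is polynomial in $n$, $1/\epsilon$, $\log\Lambda$, and the logarithm of that member's condition number.

Besides linear algebra, we need log-determinant minimization and approximate centroids. In normalized coordinates, every body used lies between balls with polynomial ratio of radii, so it can be sampled in polynomial time (Lovász and Vempala, 2006). A body contains the unit covariance ellipsoid around its centroid $\bar B$ (Kannan et al., 1995). By Chebyshev's inequality, the mean $\widetilde B$ of $O(q/\delta)$ samples therefore satisfies $2\widetilde B-\bar B\in\mathcal K$ with probability $1-\delta/4$. Then $\widetilde B\succeq\bar B/2$, which is all we use.

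We describe exact minimizers, but inverse-polynomial accuracy in normalized coordinates changes only constants. Stage 4 uses a linear solve, so recovery is exact when $\mathrm{OPT}=0$.

## 4 Statistical and Numerical Consequences

**Corollary 5.** *Each of the following can be computed with $O(L^5\sqrt q/\epsilon)$ products and success probability $0.9$.*

1. *From products with a covariance $\Sigma$: a precision $B\in\mathcal L$ minimizing $\mathrm{KL}(N(0,\Sigma)\|N(0,B^{-1}))$ within a factor $1+\epsilon$.*
2. *From products with a precision $A$: a covariance $B\in\mathcal L$ minimizing the variational divergence $\mathrm{KL}(N(0,B)\|N(0,A^{-1}))$ within a factor $1+\epsilon$.*
3. *An approximate inverse $B\in\mathcal L$ minimizing the logarithm of the Kaporin number $(\operatorname{tr}(AB)/n)^n/\det(AB)$ within a factor $1+\epsilon$.*
4. *One explicit linear cost whose minimizer over any $\mathcal F\subseteq\mathcal L_+$ minimizes $\operatorname{tr}(AB)$ over $\mathcal F$ within a factor $1+\epsilon$.*

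*Proof.* The first two parts restate Theorem 2. The logarithm of the Kaporin number equals $\min_{t>0}f(tB)$, and $\mathcal L_{++}$ is a cone, which gives the third. The last part follows from (2). □

Part 1 includes covariance selection (Dempster, 1972) on any graph with $e$ edges, using $\widetilde O(\sqrt{n+e}/\epsilon)$ products. The quantity in part 3 controls the superlinear convergence of conjugate gradients (Kaporin, 1994). Part 4 covers semidefinite programs with an implicit positive definite cost. Their constraints may be chosen after the queries.

## 5 Proof of the Upper Bound

### 5.1 Bodies of positive matrices

We use the theorem of Klartag (2023): an isotropic log-concave vector $\xi$ in dimension at most $2q$ satisfies
$$\operatorname{Var}F(\xi)\le P\,\mathbb E\|\nabla F(\xi)\|_2^2,\qquad P\lesssim\log(2q).\tag{6}$$
Summing over coordinates extends this to vector-valued $F$.

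**Lemma 6 (Partial trace at the centroid).** *Let $\mathcal K\subseteq\mathcal L_+$ be a body with centroid $\bar B$. Every $B\in\mathcal K$ satisfies $B\preceq(q+1)\bar B$. On at least half the volume of $\mathcal K$,*
$$B\preceq O\big(\log(2q)\log(2n)\big)\,\bar B.$$

*Proof.* The classical centroid inclusion gives $\bar B-(B-\bar B)/q\in\mathcal K$. This matrix is positive semidefinite, proving the first claim.

Normalize at $\bar B$. A uniform point is $X=I+\Delta$, where $\Delta=\sum_i\xi_iE_i$ and $\xi$ is isotropic and log-concave. Let $S=\sum_iE_i^2=\mathbb E\Delta^2$. Put $\sigma^2=\|S\|$, with leading unit eigenvector $v$. Since $X\succeq0$, Cauchy–Schwarz gives
$$(1+\sigma^2)^2=(\mathbb Ev^\top X^2v)^2\le\mathbb Ev^\top Xv\cdot\mathbb Ev^\top X^3v=1+3\sigma^2+\mathbb Ev^\top\Delta^3v.$$
By (6),
$$\operatorname{Var}(\Delta^2v)\le P\sum_i\mathbb E\|E_i\Delta v+\Delta E_iv\|_2^2\le4P\sigma^4.$$
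The vector $\Delta v$ is centered, so $\mathbb E\langle\Delta v,\Delta^2v\rangle\le2\sqrt P\sigma^3$. Hence $\sigma^4\le\sigma^2+2\sqrt P\sigma^3$, and $\sigma\le1+2\sqrt P$.

We pass to the operator norm as in Huang and Tropp (2021). Let $W=\Delta-\Delta'$, where $\Delta'$ is an independent copy. For odd $p$, symmetry gives $\mathbb EW^p=0$. Apply (6) to $W^p$ and compute derivatives in an eigenbasis of $W$, using
$$\Big(\frac{x^p-y^p}{x-y}\Big)^2\le\frac{p^2}2\big(x^{2p-2}+y^{2p-2}\big).$$
Together with Hölder's inequality, this yields
$$\mathbb E\operatorname{tr}W^{2p}\le2Pp^2\sigma^2\,\mathbb E\operatorname{tr}W^{2p-2}\le2Pp^2\sigma^2n^{1/p}\big(\mathbb E\operatorname{tr}W^{2p}\big)^{1-1/p}.$$
Take $p$ of order $\log(2n)$. Then $\mathbb E\|\Delta\|\le\mathbb E\|W\|\lesssim\log(2q)\log(2n)$. Markov's inequality finishes the proof. □

**Lemma 7 (From half the volume to every point).** *Let $|\cdot|$ be a norm on $\mathcal L$. Suppose a body $\mathcal K$ has diameter at most $qM$, and a subset of half its volume has diameter at most $M$. Let $Z$ be a random linear functional with*
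$$\log\mathbb Ee^{\lambda Z(\Delta)}\le2\lambda^2\beta|\Delta|\quad\text{whenever }\Delta\in\mathcal K-\mathcal K\text{ and }4|\lambda|\alpha|\Delta|\le1.$$
*Then*
$$\mathbb E\sup_{\mathcal K-\mathcal K}|Z|\lesssim\log(2q)\big(\sqrt{\beta qM}+\alpha qM\big).$$

*Proof.* Call the subset $\mathcal S$. If points $B_i\in\mathcal K$ are more than $t$ apart, the sets $(t\mathcal S+MB_i)/(t+M)$ are disjoint and lie in $\mathcal K$. Comparing volumes gives a $t$-net of size at most $2(1+M/t)^q$.

Take nets at scales $t_j=qM2^{-j}$, starting from a single point. Link each point at level $j$ to a nearest point at level $j-1$. These links have length at most $2t_j$. By the exponential moment bound, the expected maximum of $|Z|$ over them is
$$O\big(\sqrt{\beta t_jw_j}+\alpha t_jw_j\big),\qquad w_j=\log4+q\log(1+2^j/q).$$
We have $t_jw_j\lesssim qM$ for every $j$, with geometric decay once $2^j>q$. Sum over $j$. □

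For a Gaussian quadratic form $Z(\Delta)=g^\top T(\Delta)g-\operatorname{tr}T(\Delta)$ with $T$ linear, the standard moment generating function bound verifies this hypothesis whenever
$$\|T(\Delta)\|\le\alpha|\Delta|,\qquad\|T(\Delta)\|_F^2\le\beta|\Delta|\qquad(\Delta\in\mathcal K-\mathcal K).\tag{7}$$

### 5.2 Proof of Proposition 4

Let $k$ be a power of two that is a sufficiently large constant multiple of $\sqrt{qM}\log(2q)/(\eta\delta)$.

**Centering.** Compute $\widetilde B\in\mathcal K$ with $\widetilde B\succeq\bar B/2$, and set $\Gamma=(I+\widetilde B)/2\in\mathcal K$. Since $\Gamma\succeq I/2$, we have $\|I-\Gamma^{-1}\|\le1$ and $\|I-\Gamma^{-1}\|_F^2\le4H(\Gamma-I)\le4D$. By (3)–(5),
$$\langle A-\Gamma^{-1},B-\Gamma\rangle=\langle A-I,B-\Gamma\rangle+\langle I-\Gamma^{-1},B-\Gamma\rangle\lesssim D.$$
Normalize at $\Gamma$. This increases the singular values of each $B-B'$ by at most a factor of two. With $R=A-I$, we now have $I\in\mathcal K$, $\bar B\preceq4I$, and
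$$H(R)\le D,\qquad H(B-B')\lesssim D,\qquad\langle R,B-I\rangle\lesssim D\qquad(B,B'\in\mathcal K).\tag{8}$$

Use the norm $|\Delta|=\max\{\|\Delta\|,\|\Delta\|_F/\sqrt D\}$. On $\mathcal K-\mathcal K$, (4) and (8) give
$$|\Delta|\lesssim\max\{1,\|\Delta\|\},\qquad\|\Delta\|_F^2\lesssim D|\Delta|.\tag{9}$$
Lemma 6 thus supplies both diameter hypotheses of Lemma 7. It also gives $\|B\|\lesssim q$ on $\mathcal K$.

**Deflation.** Draw a Gaussian $\Omega\in\mathbb R^{n\times2k}$. Let $V$ be an orthonormal basis of the range of $R\Omega$. Query $AV$, and put $Q=I-VV^\top$. By Halko et al. (2011, Corollary 10.9), with probability at least $1-6e^{-k}$,
$$\|QR\|\lesssim\sigma_{k+1}(R)+\Big(\frac1k\sum_{j>k}\sigma_j(R)^2\Big)^{1/2}.$$
Since $H(R)\le D$, each term is at most $\max\{D/k,\sqrt{D/k}\}$. Condition on this event.

In both cases below we construct $\widetilde A$ so that $Z(\Delta)=\langle\widetilde A-A,\Delta\rangle$ satisfies
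$$\mathbb E\sup_{\mathcal K-\mathcal K}|Z|\lesssim D\log(2q)\Big(\frac{\sqrt{qM}}k+\frac{qM}{k^2}\Big).\tag{10}$$
Markov's inequality then proves the proposition for $\widetilde\ell=\langle\widetilde A,\cdot\rangle$.

**Case $D\le k$.** Set $Y=QRQ$, so that $A-Y$ is known. We have $\|Y\|\lesssim\sqrt{D/k}$ and $H(Y)\le D$, hence $\|Y\|_F^2\lesssim D$. For Gaussian $G\in\mathbb R^{n\times k}$, put
$$\widetilde A=A-Y+YGG^\top/k.$$
Subtracting an independent copy and rotating the Gaussian pair gives the usual decoupling bound
$$\mathbb E\sup|Z|\le\frac2k\,\mathbb E\sup|\langle\Delta YG,G'\rangle|.$$
Given $G$, the variable $\langle\Delta YG,G'\rangle/k$ is Gaussian. By (9), its variance is $O(D|\Delta|\,\|YG\|^2/k^2)$. Also $\mathbb E\|YG\|\le\|Y\|_F+\sqrt k\|Y\|\lesssim\sqrt D$. Lemma 7 with $\alpha=0$ gives (10).

**Case $D>k$.** Here we deflate in a way that preserves positivity. Put
$$N=AV(V^\top AV)^{-1}V^\top A,\qquad Y_0=R-N.$$
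Then $0\preceq A-N\preceq QAQ$. Thus $-I\preceq Y_0\preceq aI$, where $a=c_1D/k\ge1$ for a universal $c_1$. We claim that
$$\langle h(Y_0),B\rangle\lesssim D\qquad(B\in\mathcal K).\tag{11}$$

Interlacing and $Y_0\succeq-I$ give $H(Y_0)\le H(R)+2k\lesssim D$. Also $N=A^{1/2}\Pi A^{1/2}$ for a projector $\Pi$ of rank at most $2k$. Hence $\operatorname{tr}N\le2k+\langle R,\Pi\rangle\lesssim D$ by (4). Now expand
$$\langle h(Y_0),B\rangle=H(Y_0)+\langle R,B-I\rangle+\operatorname{tr}N-\langle N,B\rangle+\langle h(Y_0)-Y_0,B-I\rangle.$$
The fourth term is nonpositive. The matrix $h(Y_0)-Y_0$ has operator norm at most $2$ and squared Frobenius norm at most $4H(Y_0)$. So (4) and (8) prove (11).

Let $J$ be the largest integer with $2^J\le k$ and $4^J\le a$. Define
$$a_j=a/4^j,\qquad k_j=k/2^j,\qquad Y_{j+1}=Y_j-Y_j^2/a_j.$$
Telescoping gives $Y_0=\sum_{j<J}Y_j^2/a_j+Y_J$. For independent Gaussian $G_j\in\mathbb R^{n\times k_j}$, use the unbiased estimator
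$$\widetilde A=I+N+\sum_{j<J}\frac{Y_jG_jG_j^\top Y_j}{a_jk_j}+\frac{Y_JG_JG_J^\top}{k_J}.\tag{12}$$
A product with $Y_j$ costs $2^j$ queries, so each level costs $k$.

Follow an eigenvalue $x$ of $Y_0$ through the recursion. If $0\le x\le a$, induction gives $0\le y_j\le\min\{x,a_j\}$. If $-1\le x<0$, it gives $|y_j|\le2|x|$, because $\prod_{j<J}(1+2/a_j)\le e^{2/3}<2$. It follows that
$$\|Y_j\|\le2a_j,\qquad\sum_{j<J}Y_j^2/a_j\preceq2h(Y_0),\qquad Y_J^2\preceq4a_Jh(Y_0).\tag{13}$$

The error $Z(\Delta)$ is a centered Gaussian quadratic form with a block diagonal matrix $T(\Delta)$. There are $k_j$ copies of $Y_j\Delta Y_j/(a_jk_j)$ for $j<J$, and $k_J$ copies of $\Delta Y_J/k_J$. Each block has norm at most $4(a/k)|\Delta|$.

Write $\Delta=B-B'$ with $B,B'\in\mathcal K$. Positivity gives $\|Y_j\Delta Y_j\|_*\le\langle Y_j^2,B+B'\rangle$. By (11) and (13), the blocks with $j<J$ have total nuclear norm $O(D)$. Their total squared Frobenius norm is therefore $O((a/k)D|\Delta|)$.

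The last level contributes $\|Y_J\Delta\|_F^2/k_J$. If $a_J<4$, then (9) bounds this by $O(2^JD|\Delta|/k)$, and $2^J\le a$. Otherwise $2^J=k$, so $k_J=1$ and $a_J=a/k^2$. In that case, (11), (13), and $\|B\|,\|B'\|\lesssim q$ give two bounds:
$$\|Y_J\Delta\|_F\le\|Y_J\|_F\|\Delta\|\lesssim\sqrt{a_JD}\,|\Delta|,$$
$$\|Y_J\Delta\|_F\le\|Y_JB\|_F+\|Y_JB'\|_F\lesssim\sqrt{qa_JD}.$$
Their product is $O((a/k)D|\Delta|)$, since $k\ge\sqrt q$.

Thus (7) holds with $\alpha\lesssim D/k^2$ and $\beta\lesssim D^2/k^2$. Lemma 7 gives (10). □

### 5.3 Relative traces

The next lemma makes the dependence on $\Lambda$ doubly logarithmic.

**Lemma 8 (Gaussian samples see the cone).** *Let $X\succ0$ and $\delta\in(0,1/2)$. Let $s$ be an integer exceeding a sufficiently large multiple of $\sqrt{qM}\log(2q)/\delta$. With probability at least $1-\delta$, independent $y_1,\ldots,y_{4s}\sim N(0,X)$ satisfy*
$$\sum_jy_j^\top By_j\ge\frac s{16}\langle X,B\rangle\quad\text{for all }B\in\mathcal L_+.$$

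*Proof.* The claim is invariant under congruence. Normalize at the centroid of $\mathcal K=\{B\in\mathcal L_+:\langle X,B\rangle\le1\}$, so that $\operatorname{tr}X\le1$. Split off the leading $s$ eigenvalues to write $X=UU^\top+X_2$ with $\|X_2\|\le1/s$.

The sample matrix is distributed as $UG_1+X_2^{1/2}G_2$, with independent Gaussian factors. Except with probability $e^{-s/8}$, the $s\times4s$ matrix $G_1$ has smallest singular value at least $\sqrt s/2$. Condition on $G_1$ and rotate columns so that its last $3s$ columns vanish. Partition $G_2=[G',G'']$ accordingly. The inequality $\|x+y\|_2^2\ge\|x\|_2^2/2-\|y\|_2^2$ gives
$$\sum_jy_j^\top By_j\ge\frac s8\langle UU^\top,B\rangle+\big\langle G''G''^\top-G'G'^\top,\;X_2^{1/2}BX_2^{1/2}\big\rangle.$$
The last term has mean $2s\langle X_2,B\rangle$. On $\mathcal K-\mathcal K$, the matrix $X_2^{1/2}\Delta X_2^{1/2}$ has nuclear norm at most $2$ and operator norm at most $\|\Delta\|/s$. The fluctuation therefore satisfies (7) in operator norm, with $\alpha=1/s$ and $\beta=8$.

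Since $0\in\mathcal K$, Lemmas 6 and 7 and Markov's inequality bound this fluctuation by $s/16$ throughout $\mathcal K$, except with probability $\delta/2$. Apply this where $\langle X,B\rangle=1$ and rescale. □

*Proof of Theorem 3.* We maintain $\ell\le u\le T\ell$ on $\mathcal L_+$, beginning with $u=\operatorname{tr}$ and $T=\Lambda$. Each round first normalizes at the center of $u$. Then $u=\operatorname{tr}$ on $\mathcal L$ and $\operatorname{tr}A\le n$.

In Stage 1, query $AG$ for a Gaussian $G$ with $4s$ columns. Set $v(B)=\frac{16}s\operatorname{tr}(G^\top ABAG)$. Except with probability $e^{-n/2}$, we have $\|G\|^2\le9n$. With Lemma 8, this gives
$$\operatorname{tr}(A^2B)\le v(B)\le144n^2\ell(B)\qquad(B\in\mathcal L_+).$$
Let $\tau=12n/\sqrt T$. Since $2A\preceq\tau I+A^2/\tau$, the functional $u'=(\tau u+v/\tau)/2$ satisfies $\ell\le u'\le12n\sqrt T\,\ell$. Each round replaces $T/(144n^2)$ by its square root. After $\lceil\log_2\log_2\Lambda\rceil$ rounds, $T\le288n^2$.

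In Stage 2, take $\mathcal K=\{B\in\mathcal L_+:\operatorname{tr}B\le n\}$. Because $0\le\ell\le\operatorname{tr}$ on this body, (5) holds with $D=2n$. Proposition 4 with $\eta=\epsilon/8$ gives $|\widetilde\ell-\ell|\le\epsilon u/4$ on the cone. Replacing $u$ by $\widetilde\ell+\epsilon u/4$ changes $T$ to $1+\epsilon T/2$. After $O(\log(n/\epsilon))$ rounds, (2) holds.

There are $O(L)$ rounds. Give each a failure probability equal to a small multiple of $1/L$. Since $q\le n^2$, each sketch has $k=O(L^3\sqrt q/\epsilon)$. The total is $O(L^5\sqrt q/\epsilon)$ products. □

### 5.4 Relative KL error

Two supporting lemmas are proved in Appendix A.

**Lemma 9 (Local fit).** *There is a universal $c_*>0$ with the following property. Given $B_0\in\mathcal L_{++}$ with $f(B_0)\le c_*\epsilon$, one can find a point of loss at most $(1+\epsilon/4)\mathrm{OPT}$ with probability $0.98$, using $O(\sqrt{q/\epsilon}\log^2(2q))$ products.*

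**Lemma 10 (Selection).** *Among $m$ positive definite candidates, one can select a candidate whose loss is within a factor $1+\epsilon/2$ of the smallest with probability $0.99$, using $O(m^2\log(2m)/\epsilon)$ products.*

*Proof of Theorem 2.* For a current point $B_0\in\mathcal L_{++}$, define
$$d(B)=\operatorname{tr}(B_0^{-1}B)-\log\det(B_0^{-1}B)-n,\qquad e(B)=\langle A-B_0^{-1},B-B_0\rangle.$$
Then $f(B)=f(B_0)+d(B)+e(B)$. Call $B_0$ *$D$-accurate* if $|e|\le D/4$ on the body $\mathcal K=\{d\le D\}$. In that case $f>f(B_0)$ on the boundary. By convexity, the optimizer $B_\star$ lies in $\mathcal K$. Hence
$$f(B_0)\le\mathrm{OPT}+\sup_{\mathcal K}|e|.\tag{14}$$

Run Theorem 3 with accuracy $\epsilon/16$, and let $B_0$ be the center of $u$. The scalar bound $x\le2\phi(x)+2$ gives $u(B)\le2d(B)+2n$. For every $D\ge n$, it follows that $|e|\le\epsilon D/4$ on $\{d\le D\}$. Thus $B_0$ is $D$-accurate for all such $D$. If $\mathrm{OPT}\ge n$, taking $D=\mathrm{OPT}$ in (14) already gives loss at most $(1+\epsilon/4)\mathrm{OPT}$.

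Now suppose $B_0$ is $D$-accurate and $\mathrm{OPT}\le D$. Then $f\le5D/2$ on $\mathcal K$. After normalizing at $B_0$, (3) verifies (5) with $10D$ in place of $D$. Proposition 4 with $\eta=\epsilon/80$ gives a functional $\widetilde\ell$ whose error varies by at most $\epsilon D/8$ over $\mathcal K$.

Let $B_1$ minimize $\widetilde f=\widetilde\ell-\log\det$ on $\mathcal K$. Then
$$f(B_1)\le\mathrm{OPT}+\epsilon D/8.\tag{15}$$
On the boundary, $\widetilde f-\widetilde f(B_0)\ge D-D/4-D/8>D/2$. So $B_1$ is an unconstrained minimizer, and the sublevel set $\{\widetilde f\le\widetilde f(B_1)+D/2\}$ lies inside $\mathcal K$.

Stationarity identifies $\widetilde\ell$ with $\langle B_1^{-1},\cdot\rangle$ on $\mathcal L$. That sublevel set is therefore the new ball of radius $D/2$. On it the new error is $(\ell-\widetilde\ell)(B-B_1)$, of magnitude at most $D/8$. Hence $B_1$ is $D/2$-accurate.

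Perform this step for $D=n,n/2,\ldots$, through the first value at most $c_*\epsilon$. Apply Lemma 9 to the last point, and retain every positive definite candidate from all rounds. The rounds with $D<\mathrm{OPT}$ carry no accuracy guarantee, but they remain defined and within budget.

If $D/2<\mathrm{OPT}\le D$ in some round, (15) supplies a candidate within a factor $1+\epsilon/4$. If $\mathrm{OPT}$ is below all these intervals, the last point has loss at most $c_*\epsilon$, and Lemma 9 supplies such a candidate. Lemma 10 now gives (1). There are $O(L)$ rounds, so the query count and union bound are as before. □

## 6 Lower Bounds and Optimality

We use a small-ball bound. Every nonzero centered Gaussian vector $\xi$ satisfies
$$\Pr\{\|\xi\|_2^2\le\theta\,\mathbb E\|\xi\|_2^2\}\le\sqrt{e\theta}.\tag{16}$$
This follows from Markov's inequality and $\mathbb Ee^{-\lambda\|\xi\|_2^2}\le(1+2\lambda\mathbb E\|\xi\|_2^2)^{-1/2}$.

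**Theorem 11 (Matching lower bound).** *For every $q\ge3$ and every sufficiently small $\epsilon$, some family of dimension at most $q$ requires $\Omega(\sqrt q/\epsilon)$ adaptive products to achieve either (1) or (2) with probability $2/3$. One may take $n=O(\sqrt q/\epsilon^2)$ and $\Lambda=O(1/\epsilon)$.*

*Proof.* Choose the largest $r$ with $r(r+1)/2\le q$. Put $m=\lfloor c_0/\epsilon\rfloor\ge2$ and $d=rm$, where $c_0$ is a small constant. For symmetric $Y\in\mathbb R^{r\times r}$, let $\bar y=\operatorname{tr}Y/r$. The family and the input are
$$B(Y)=(Y\otimes I_m)\oplus\bar yI_{md},\qquad A=m(I_d+E)\oplus I_{md},\qquad E=\frac G{200\sqrt d}.$$
Here $G$ is a GOE matrix with off-diagonal variance one. Rescaling $A$ changes neither problem.

Define $F$ by $\langle F,Y\rangle=\langle E,Y\otimes I_m\rangle$. It is an $r\times r$ GOE matrix divided by $200\sqrt r$. A $p\times p$ GOE matrix has expected norm at most $3\sqrt p$. Thus $\|E\|,\|F\|\le1/2$ with probability at least $0.94$. Call such an input good. Its spectrum lies in $[1,3m/2]$.

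Suppose the algorithm makes at most $d/4$ queries. Draw a second input conditionally independently given its transcript and random seed, and mark its quantities by primes. By Jensen's inequality, the output succeeds on two good inputs with probability at least $(0.94\cdot2/3)^2>1/3$. Let $\xi$ be the traceless part of $F-F'$. We show that this event forces
$$\|\xi\|_F^2\le147c_0r.\tag{17}$$

For (1), stationarity gives $Z:=Y_\star^{-1}=F+\lambda I$ for some scalar $\lambda$. It also gives $md\le n=\operatorname{tr}(AB_\star)\le\frac52md\,\bar y_\star$. Hence $\lambda_{\min}(Z)\le5/2$ and $\|Z\|\le7/2$. Moreover, $\mathrm{OPT}\le f(I)\le\frac32m^2r$.

The excess loss equals the log-determinant divergence from $B_\star$. Keeping only its first block, success implies
$$\operatorname{tr}(Z\widehat Y)-\log\det(Z\widehat Y)-r\le\tfrac32c_0r.$$
Add the corresponding inequality for $Z'$ and minimize over $\widehat Y$. With $U=(Z+Z')^{-1/2}(Z-Z')(Z+Z')^{-1/2}$, this gives
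$$3c_0r\ge-\log\det(I-U^2)\ge\|U\|_F^2\ge\|Z-Z'\|_F^2/49.$$
This proves (17).

For (2), test $Y=vv^\top$ with $\|v\|_2=1$. Both traces are at most $5m^2/2$, and they differ by $mv^\top(F-F')v$. Thus $\|F-F'\|\le5c_0/2$, which also implies (17).

It remains to show that (17) is unlikely. Conditional on an adaptive transcript, a GOE matrix equals a known matrix plus $Q\widetilde GQ$. Here $\widetilde G$ is an independent GOE matrix and $Q$ projects away from the queries (see Dewasurendra, 2026, Lemma 20). In particular, $\xi$ is conditionally a centered Gaussian.

Let $Y_1,\ldots,Y_{q_0}$ be an orthonormal basis of the traceless symmetric matrices, so $q_0\ge r^2/2$. Put $E_i=Y_i\otimes I_m/\sqrt m$. Orthogonal invariance gives $\sum_iE_i^2=(q_0/d)I$. Therefore
$$\sum_i\|QE_iQ\|_F^2\ge q_0-2\operatorname{tr}\Big((I-Q)\sum_iE_i^2\Big)\ge q_0/2.$$
The conditional mean of $\|\xi\|_F^2$ is $4\sum_i\|QE_iQ\|_F^2/(200^2r)\ge r/200^2$. By (16), the probability of (17) is below $1/3$ when $c_0$ is small, a contradiction. □

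On these instances $L=O(\log(q/\epsilon))$. The worst-case rates in Theorems 2 and 3 are thus optimal up to logarithms, jointly in $q$ and $\epsilon$.

## 7 Related Work and Discussion

The closest work is Dewasurendra (2026). It identifies the partial trace as the quantity that controls a matrix-valued sketch, and it supplies the lemmas for our local fit. Our lower bound adapts its GOE conditioning argument. Sharper Frobenius bounds for sparsity patterns appear in Amsel et al. (2026b) and Musco and Ramesh (2026). We know of no earlier square-root query bound for relative KL error over general linear families.

Preconditioner learning has been studied under other losses. DiPaolo and Gu (2019) select among candidates using sketched Frobenius residuals. Jambulapati et al. (2023b) optimize the spectral condition number over nonnegative combinations of a dictionary, at a cost polynomial in the optimal condition number.

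Several of our tools have direct antecedents. Deflation followed by random probing is the principle of Hutch++ (Meyer et al., 2021). Assigning fewer probes to higher polynomial degrees is the multilevel idea of Hallman and Troester (2022), and the recursion behind (12) is Chebyshev doubling. Jambulapati et al. (2023a) combine log-concave isoperimetry, translation arguments, and chaining to sparsify sums of norms. Lemmas 6 and 7 follow that general plan. The half-volume conclusion of Lemma 6 is closely related to the partial containment results of Bizeul and Klartag (2025) for general convex bodies. Matrix positivity permits the short proof given here. Lemma 8 is an oblivious, approximate counterpart of the square-root rank bound for semidefinite programs (Pataki, 1998).

Unlike the Frobenius algorithm, ours is adaptive and has logarithmic dependence on $n$. We do not know whether these features, or the dependence on $\log\log\Lambda$, are necessary. The exponent of $L$ is not optimized, and centroid sampling makes the running time a large polynomial. The hard instances in Theorem 11 have large $\mathrm{OPT}$, whereas Lemma 9 attains the Frobenius rate near a perfect fit. The exact transition between the two rates remains open.

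## A Local Fit and Selection

We use Lemmas 7 and 8 of Dewasurendra (2026) in the following form. Suppose $C_1,\ldots,C_q$ have Gram matrix $K\preceq I$ and satisfy $\sum_iC_iC_i^\top\preceq\lambda I$. Let $G$ be Gaussian with $k\ge c\max\{1,\lambda\}\log^2(2q)$ columns. With probability $0.99$, the Gram matrix of the $C_iG/\sqrt k$ is within $1/2$ of $K$ in operator norm. For fixed $X$, the vector $(\langle XG,C_iG\rangle/k)_i$ has total variance at most $2\lambda\|X\|_F^2/k$.

*Proof of Lemma 9.* Normalize at $B_0$. Both $I$ and $B_\star$ have loss at most $c_*\epsilon$. By (3), $\|A-I\|$ and $\|B_\star-I\|$ are at most some $\rho=O(\sqrt{c_*\epsilon})$. The residual $R_\star=B_\star^{-1}-A$ is orthogonal to $\mathcal L$, and (3) gives $\|R_\star\|_F^2\lesssim\mathrm{OPT}$.

Take a Frobenius-orthonormal basis $E_i$ of $\mathcal L$. Let $P$ project onto the leading $k$ eigenvectors of $\sum_iE_i^2$, and put $Q=I-P$. With $k$ Gaussian probes $G$, minimize over $B\in\mathcal L$
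$$\|P(I-AB)\|_F^2+\frac1k\|Q(I-BA)G\|_F^2.$$
The opposite orders of $A$ and $B$ make both terms computable from $2k$ products. For $B=B_\star+\Delta$, the residuals are $P(R_\star B_\star-A\Delta)$ and $Q(B_\star R_\star-\Delta A)G$.

The matrix of the normal equations has expectation at least $(1-O(\rho))I$. Apply the quoted lemmas to $C_i=QE_iA/(1+\rho)$, with $\lambda=q/k$. For small $c_*$, the realized matrix is at least $I/4$ with probability $0.99$.

The right-hand side has total variance $O(q\|R_\star\|_F^2/k^2)$. Its mean in direction $\Delta$ is
$$\langle PR_\star B_\star,PA\Delta\rangle+\langle QB_\star R_\star,Q\Delta A\rangle=\langle R_\star,\Delta\rangle+O(\rho\|R_\star\|_F\|\Delta\|_F).$$
The first term on the right vanishes. By Markov's inequality, with overall probability $0.98$ the minimizer satisfies
$$\|\Delta\|_F^2\lesssim(\rho^2+q/k^2)\,\mathrm{OPT}.$$
For small $\Delta$, the matrix $B_\star+\Delta$ is positive definite. Stationarity bounds its excess loss by $O(\|\Delta\|_F^2)$. Take $c_*$ small and $k$ a large multiple of $\sqrt{q/\epsilon}\log^2(2q)$. □

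*Proof of Lemma 10.* To compare $B$ and $B'$, normalize at their midpoint, so that $B=I+\Delta$ and $B'=I-\Delta$. Let $D=f(B)+f(B')$ and $R=A-I$. Then $\|\Delta\|\le1$ and
$$\|\Delta\|_F^2\le-\log\det(I-\Delta^2)=D-2f(I)\le D,\qquad H(R)\le4f(I)\le2D.$$
By (4), $\|R\Delta+\Delta R\|_*\le8D$. The trace of this matrix differs from $f(B)-f(B')$ by a known number.

Hutch++ estimates the trace of a symmetric $X$ within $\theta\|X\|_*$ with probability $1-\delta$, using $O(\log(1/\delta)/\theta)$ products (Meyer et al., 2021). We can thus estimate the loss difference within $8\theta D$ without knowing $D$. The apparent winner has loss at most $(1+8\theta)/(1-8\theta)$ times the smaller loss. Compare candidates sequentially, with $\theta=\epsilon/(100m)$ and $\delta=1/(100m)$. □

## B The Inverse Oracle

*Proof of Proposition 1.* We reduce to inverse-trace estimation for a Wishart matrix, a hard problem also used by Chewi et al. (2024). Let $W=XX^\top$ for a Gaussian $X\in\mathbb R^{d\times d}$. Set $A^{-1}=(W/d)\oplus I_{d^2}$, so $n=d^2+d$. With $\bar a=\operatorname{tr}A/n$,
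$$f(bI)=\mathrm{OPT}+n\phi(b\bar a),\qquad\mathrm{OPT}=n\log\bar a+\log\det(W/d).$$

For an independent Gaussian vector $g$, the variable $g^\top W^{-1}g$ has law $\chi_d^2/\chi_1^2$. By (16), it exceeds $\operatorname{tr}W^{-1}/20$ with conditional probability at least $1/2$. Consequently, with probability $0.99$, we have $\operatorname{tr}W^{-1}\lesssim d$ and $\operatorname{tr}W\lesssim d^2$. On this event the condition number is polynomial, $\bar a=\Theta(1)$, and $\mathrm{OPT}\lesssim n$. A successful output then determines $\operatorname{tr}W^{-1}$ within $O(\sqrt\epsilon\,d)$.

Allow $t=\lfloor d/2\rfloor$ linearly independent adaptive queries. In a suitable known orthonormal basis, the transcript determines the first $t$ rows of $W$. The Schur complement is distributed as $YY^\top$, where $Y$ is an $m\times m$ Gaussian matrix independent of the transcript and $m=d-t$ (Braverman et al., 2020, Lemma 3.4). By block inversion, $\operatorname{tr}W^{-1}$ is a known number plus $\|Y^{-1}U\|_F^2$, where $U$ is known and $UU^\top\succeq I$.

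Let $Y'$ be the first $m-1$ rows of $Y$, with unit normal $w$. Write the last row as $\beta^\top Y'+\zeta w^\top$. Here $\zeta\sim N(0,1)$ is independent of $(Y',\beta)$. For $z=(-\beta,1)$, we have $w^\top Y^{-1}=z^\top/\zeta$, while $(I-ww^\top)Y^{-1}$ depends only on $Y'$.

Conditionally on the transcript and $(Y',\beta)$, the inverse trace is therefore a constant plus $\|U^\top z\|_2^2/\zeta^2$. Since $\|\beta\|_2^2$ has law $\chi_{m-1}^2/\chi_2^2$, the numerator is $\Omega(d)$ with probability $0.99$. The density of $\zeta^{-2}$ is bounded. The success probability is thus at most $0.02+O(\sqrt\epsilon)$. □
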